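\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb,stmaryrd,booktabs}
\usepackage[margin=0.8in]{geometry}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\Ent}{Ent}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\KL}{D^{\pi}_{KL}}

\title{Optimal convergence rates for alternating projections of Markov chains via majorization and entropy contraction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Choi, Hird and Wang improve a finite reversible Markov chain by projecting its transition matrix cyclically onto $m$ symmetry classes, each defined by an involution that preserves the target. Their main theorem states that these projections converge. We determine the optimal worst-case rate. Let $L\ge4$ bound the sizes of the orbits of the involutions on pairs of states, and write $\varpi=3.14\ldots$. First, we prove that one sweep of $m$ projections multiplies the KL divergence and the squared Frobenius distance to the limit by at most $\cos^2(\varpi/L)$, and that $k$ sweeps multiply them by at most $\cos^{4k-6L}(\varpi/L)$. These bounds depend on neither $m$ nor the chain, do not need reversibility, and come with an entrywise relative error bound. We then show that, for every $L$, both the one-sweep constant and the asymptotic rate $\cos^4(\varpi/L)$ are optimal. Along the way, we prove that the path is the slowest of all connected periodic schedules of pairwise averaging, and we compute the one-step entropy contraction coefficient of the cycle. Finally, we deduce that the worst-case number of sweeps has the order of the fourth power of the size of the largest level set of the target.
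\end{abstract}

\section{Introduction}

Given a transition matrix $P$ with stationary distribution $\pi$, and involutive permutation matrices $Q_0,\ldots,Q_{m-1}$ that preserve $\pi$, \citet{CHW24} construct improved samplers by the alternating projections
\begin{align}\label{eq:Rn}
R_0:=P,\qquad R_{n+1}:=\frac12\left(R_n+Q_{n\bmod m}\,R_n^*\,Q_{n\bmod m}\right).
\end{align}
Their main result (Theorem 4.1 there) says that, for reversible $P$, the sequence $R_n$ converges to the information projection $R_\infty$ of $P$ onto the matrices that have all $m$ symmetries. Simulating one step of $R_n$ takes $2n$ applications of permutations, so it matters how large $n$ must be. We answer this question in the worst case.

There are three contributions. The first is the rate itself. Call $m$ consecutive projections a \emph{sweep}. Since $\pi$ denotes the target, we write $\varpi=3.14159\ldots$ for the circle constant, and we put $c_L:=\cos(\varpi/L)$. If the orbits of the involutions on pairs of states have at most $L\ge4$ elements, then
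\begin{align}\label{eq:intro}
\KL(R_{mk}\|R_\infty)\le c_L^{\,2\max\{k,\,2k-3L\}}\,\KL(P\|R_\infty).
\end{align}
The same holds for the squared Frobenius distance. The constant $c_L^2$ at $k=1$ and the rate $c_L^4$ as $k\to\infty$ are optimal for every $L$, and the prefactor $c_L^{-6L}$ is $1+O(1/L)$. The second contribution is a comparison theorem: every connected periodic schedule of pairwise averages is majorized by the random walk on a path, run at two steps per period after a delay. The third is a sharp entropy inequality on the cycle, which turns this comparison into \eqref{eq:intro}.

In more detail, Section \ref{sec:orbits} rewrites \eqref{eq:Rn} as pairwise averaging on orbits. Section \ref{sec:compare} proves the comparison theorem and Section \ref{sec:entropy} proves the entropy inequality. Section \ref{sec:rate} contains the main result, Theorem \ref{thm:main}, followed by the example showing that it is optimal and by its consequences for the number of sweeps. Proofs that use only standard arguments are postponed to Section \ref{sec:proof}, and Section \ref{sec:appendix} lists the notation.

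\subsection{Related Work}

The convergence proof of \citet{CHW24} is a compactness argument modelled on \citet{C75}, and it gives no rate. Their Corollary 4.1 adds the bound $\norm{R_{mk}-R_\infty}_F\le\alpha^k\norm{P}_F$, where $\alpha$ is defined through $m-1$ angles between subspaces. These angles are not estimated, and $1-\alpha$ can be exponentially small in the number of states (Remark \ref{rem:angle}). \citet{CW25} show that averages over a group are information projections. The formula for $R_\infty$ in Proposition \ref{prop:orbits} is essentially theirs, and we use transition densities as in \citet{CW26}. \citet{CLW25} study alternating products of orbit kernels and express the rate through the singular values of an overlap matrix, which again depend on the instance.

Deterministic pairwise averaging is studied under the name of gossiping, see \citet{LMMAY11}. For a connected sequence of averages on $\ell$ points, \citet{NOOT09} prove that the variance contracts by a factor $1-\Omega(\ell^{-2})$, and \citet[Lemma 2.2]{TY26} give the factor $1-4/\ell^2$. Together with Section \ref{sec:orbits}, these results already give the order $L^2$ for the number of sweeps in Frobenius norm. We obtain the optimal factors, namely $c_\ell^2\approx1-\varpi^2/\ell^2$ for one period and $c_\ell^4\approx1-2\varpi^2/\ell^2$ per period in the long run, for entropy as well as for variance. For swaps of adjacent positions on a line, \citet{PA26} find the same factor of two between fixed and changing sweep orders, in the problem of shuffling a whole deck. The new point in Section \ref{sec:compare} is that no other graph, order or repetition of edges is slower. We use the concave profiles of \citet{LS90} and the representation of averaging as the mean of a voter model, see \citet{AL12}.

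The log-Sobolev constant of the cycle was found by \citet{CS03} for even length and by \citet{FI26} for every length at least four. Theorem \ref{thm:cycle} is a discrete-time inequality that implies their result (Remark \ref{rem:lsi}). Its proof follows the strategy of \citet{R80} and \citet{CS03}, which is to rule out nonconstant solutions of an Euler--Lagrange equation. The equation and the way we treat it are different.

\section{Transition densities, orbits of pairs and the limit $R_\infty$}\label{sec:orbits}

Let $\pi$ be a probability mass with full support on a finite set $\mathcal X$, and write $\llbracket a,b\rrbracket:=\{a,\ldots,b\}$. Let $\mathcal S(\pi)$ and $\mathcal L(\pi)$ be the sets of $\pi$-stationary and $\pi$-reversible transition matrices. We write $M^*(x,y):=\pi(y)M(y,x)/\pi(x)$, $\Pi(x,y):=\pi(y)$, $\langle M,M'\rangle_F:=\mathrm{Tr}(M^*M')$ and
\begin{align*}
\KL(R\|R'):=\sum_{x,y}\pi(x)R(x,y)\ln\frac{R(x,y)}{R'(x,y)},\qquad
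\norm{M}_F^2=\sum_{x,y}\frac{\pi(x)}{\pi(y)}M(x,y)^2 .
\end{align*}
For a vector $f$ we write $\bar f$ for the arithmetic mean of its entries. If $f\ge0$ we put $\Ent(f):=\sum_i f_i\ln(f_i/\bar f)$, where terms with $f_i=0$ are zero.

Throughout, $\psi_0,\ldots,\psi_{m-1}$ are permutations of $\mathcal X$ with $\psi_i\circ\psi_i=\mathrm{id}$ and $\pi\circ\psi_i=\pi$, and $Q_i(x,y):=\mathbf 1\{y=\psi_i(x)\}$. These are exactly the isometric involution transition matrices of \citet[Proposition 2.1]{CHW24}. For $P\in\mathcal S(\pi)$, define $R_n$ by \eqref{eq:Rn} and set
\begin{align*}
\mathcal E:=\{E\in\mathcal S(\pi);~E^*=Q_iEQ_i\text{ for all }i\},\qquad
R_\infty:=\argmin_{E\in\mathcal E}\KL(P\|E).
\end{align*}

The \emph{density} of $R_n$ is $r_n(x,y):=R_n(x,y)/\pi(y)$. Let $\Gamma$ be the group generated by the involutions
\begin{align*}
\tau_i(x,y):=(\psi_i(y),\psi_i(x))
\end{align*}
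of $\mathcal X^2$. If $P$ is not reversible, let $\Omega:=\mathcal X^2$. If $P$ is reversible, all the $r_n$ are symmetric, and we let $\Omega$ be the set of unordered pairs $\{x,y\}$, with $x=y$ allowed. In both cases $\Gamma$ acts on $\Omega$, and \emph{orbit} will mean an orbit of this action. The image of $\pi\otimes\pi$ on $\Omega$ gives the same mass $\nu_O$ to every element of an orbit $O$.

\begin{proposition}[Reduction to orbits]\label{prop:orbits}
Let $P\in\mathcal S(\pi)$. For every $n\ge0$ we have $r_{n+1}=\frac12(r_n+r_n\circ\tau_{n\bmod m})$. The minimizer $R_\infty$ exists and is unique. On each orbit $O$, its density $r_\infty$ equals the mean of $r_n|_O$, which does not depend on $n$. Consequently,
\begin{align}\label{eq:decomp}
\KL(R_n\|R_\infty)=\sum_O\nu_O\Ent(r_n|_O),\qquad
\norm{R_n-R_\infty}_F^2=\sum_O\nu_O\norm{(r_n-r_\infty)|_O}_2^2 .
\end{align}
\end{proposition}

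\section{Comparison of periodic averaging with the random walk on a path}\label{sec:compare}

Let $V$ be a set of $\ell\ge2$ points. An \emph{edge} is a two-element subset $e$ of $V$, and $A_e$ is the symmetric matrix that replaces the two coordinates in $e$ by their mean. A \emph{word} is a finite sequence of edges $w=(e_1,\ldots,e_T)$, with repetitions allowed, and $A_w:=A_{e_1}\cdots A_{e_T}$. A word is \emph{connected} if its edges form a connected graph on $V$. It is \emph{rooted} if every edge other than the first meets an earlier edge.

For $x\in\mathbb R^V$, let $x^\downarrow\in\mathbb R^\ell$ be its non-increasing rearrangement and let
\begin{align*}
h_x(j):=\sum_{i\le j}x_i^\downarrow=\max_{|S|=j}\sum_{v\in S}x(v),\qquad j\in\llbracket0,\ell\rrbracket .
\end{align*}
The function $h_x$ is concave. We write $y\prec x$ if $h_y\le h_x$ and $h_y(\ell)=h_x(\ell)$. In this case the entries of $y$ lie in $[\min x,\max x]$, and the Hardy--Littlewood--P\'olya inequality gives $\sum_i\varphi(y_i)\le\sum_i\varphi(x_i)$ for every continuous convex $\varphi$ on that interval \citep{MOA11}.

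Let $B$ be the simple random walk on $\llbracket1,\ell\rrbracket$ with holding at the ends, that is,
\begin{align*}
(Bx)_i:=\tfrac12(x_{i-1}+x_{i+1}),\qquad\text{where }x_0:=x_1,\ x_{\ell+1}:=x_\ell .
\end{align*}
For a function $h$ on $\llbracket0,\ell\rrbracket$, let $(Kh)(j):=\frac12(h(j-1)+h(j+1))$ if $0<j<\ell$, and $(Kh)(j):=h(j)$ otherwise. If $h$ is the sequence of partial sums of $x\in\mathbb R^\ell$, then $Kh$ is the sequence of partial sums of $Bx$.

\subsection{A voter process and the reduction to rooted words}

Colour each point of $V$ red or blue. The \emph{voter process} along $(e_1,\ldots,e_T)$ evolves as follows. At time $t$, if the two ends of $e_t$ have the same colour, nothing happens. Otherwise a fair coin selects one end, which takes the colour of the other. We call this a \emph{flip}. A set is \emph{mixed} if it contains both colours. Once $V$ is not mixed, it never becomes mixed again.

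\begin{proposition}\label{prop:voter}
Let $u$ be a word and $s\ge0$ an integer. Suppose that every run of the voter process along $u$ that ends with $V$ mixed has at least $s$ flips. Then $h_{A_ux}\le K^sh_x$ for all $x\in\mathbb R^V$. In particular, $h_{A_ux}\le h_x$ for every word $u$.
\end{proposition}

It remains to count flips, and for this we first put the word in a normal form. Rooted words are the pyramids of \citet{V86}, and the proof of the next statement uses the same rotations as the classical proof that Coxeter elements are conjugate.

\begin{proposition}\label{prop:rooted}
For every connected word $w$ there are words $u,u'$ and a connected rooted word $w'$ such that $A_w^k=A_uA_{w'}^{k-\ell}A_{u'}$ for all $k\ge\ell$.
\end{proposition}

\subsection{Two flips per pass}

A pass through a connected word that starts with $V$ mixed contains a flip. It may contain only one, and this can happen in many consecutive passes. The key fact is that such passes must be compensated by others.

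\begin{proposition}\label{prop:flips}
Let $w=(e_1,\ldots,e_T)$ be connected and rooted. Every run of the voter process along $k$ consecutive copies of $w$ that ends with $V$ mixed has at least $2k-\ell$ flips.
\end{proposition}

\begin{proof}
For $v\in V$, consider the sets $Z\subseteq V$ with the following three properties.
\begin{itemize}
\item[(a)] The last edge of $w$ that contains $v$ is a subset of $Z$.
\item[(b)] Every edge of $w$ that meets $Z\setminus\{v\}$ is a subset of $Z$.
\item[(c)] If $v\in e_i\subseteq Z$ and $v\in e_j$ with $j>i$, then $e_j\subseteq Z$.
\end{itemize}
These properties hold for $V$ and are preserved by intersections, so there is a smallest such set $Z_v$. Define the \emph{potential} of a colouring to be the number of $v$ for which $Z_v$ is mixed.

Consider one pass through $w$ that starts with $V$ mixed. Let $n\ge1$ be its number of flips, and let $\Phi$ and $\Phi'$ be the potentials before and after it. We claim that
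\begin{align}\label{eq:potential}
n\ge2+\Phi'-\Phi .
\end{align}
The potential lies in $\llbracket0,\ell\rrbracket$, so summing \eqref{eq:potential} over the $k$ passes proves the proposition. Let $U$ be the set of $v$ such that $Z_v$ is mixed after the pass but not before it. Then $\Phi'-\Phi\le|U|$.

\emph{Case 1: $U\neq\emptyset$.} Fix $v\in U$, write $Z=Z_v$, and say that $Z$ is blue at the start. Let $t_v$ be the first time $t$ with $v\in e_t\subseteq Z$, and write $e_{t_v}=\{v,x\}$.

By (b) and the definition of $t_v$, every edge before time $t_v$ that meets $Z\setminus\{v\}$ is a subset of $Z\setminus\{v\}$. Hence $Z\setminus\{v\}$ is still blue just before $t_v$. By (b) and (c), every edge from time $t_v$ onwards that meets $Z$ is a subset of $Z$. Since $Z$ is mixed at the end, it must therefore be mixed both just before and just after $t_v$. It follows that $v$ has flipped to red before $t_v$, that $x$ flips to red at time $t_v$, and that $Y:=Z\setminus\{v,x\}$ is nonempty and blue just after $t_v$.

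Next we show that there is a flip after $t_v$. Since $w$ is rooted, the edges before $t_v$ form a connected graph, and this graph contains $v$ because $v$ has flipped. None of its edges joins $Z\setminus\{v\}$ to the complement of that set, so none of them meets $Z\setminus\{v\}$. Thus every edge that meets $Y$ comes after $t_v$. As $w$ is connected, some edge has exactly one end in $Y$, and by (b) its other end is $v$ or $x$. This edge is mixed just after $t_v$, so another flip occurs no later than the time at which it is used.

Now choose $v\in U$ with $t_v$ largest. Every point of $U$ flips before $t_v$, there is a flip at $t_v$, and there is a flip after $t_v$. Hence $n\ge|U|+2$, which gives \eqref{eq:potential}.

\emph{Case 2: $U=\emptyset$.} Here $\Phi'\le\Phi$, so we may assume that $n=1$. Say that $v$ flips from blue to red at time $t$. No other point changes colour, and the two ends of every edge agree just after it is used. Therefore the edges not containing $v$ are never mixed, the edges containing $v$ before time $t$ join it to blue points, and those from time $t$ onwards join it to red points. So the final red set satisfies (a), (b) and (c). It then contains $Z_v$, and $Z_v$ is not mixed after the pass. Before the pass, the last edge containing $v$ was mixed, and hence so was $Z_v$. Since $U=\emptyset$, we get $\Phi'\le\Phi-1$, which is \eqref{eq:potential}.
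\end{proof}

\subsection{The comparison theorem}

\begin{theorem}[The path is the slowest schedule]\label{thm:compare}
Let $w$ be a connected word on $\ell$ points, let $k\ge1$, and let $s$ be an integer with $0\le s\le\max\{k,2k-3\ell\}$. For all $x\in\mathbb R^V$,
\begin{align*}
A_w^kx\prec B^sx^\downarrow .
\end{align*}
\end{theorem}

\begin{proof}
Write $y=A_w^kx$. If $s\le k$, then Proposition \ref{prop:voter} gives $h_y\le K^sh_x$, because a run that ends with $V$ mixed has a flip in every pass. Otherwise $k>3\ell$ and $s\le2(k-\ell)-\ell$. Take $u,u',w'$ from Proposition \ref{prop:rooted} and put $x'=A_{u'}x$. Propositions \ref{prop:voter} and \ref{prop:flips}, together with the monotonicity of $K$, give
\begin{align*}
h_y\le h_{A_{w'}^{k-\ell}x'}\le K^sh_{x'}\le K^sh_x .
\end{align*}
In both cases, $h_y(j)\le(K^sh_x)(j)=\sum_{i\le j}(B^sx^\downarrow)_i\le h_{B^sx^\downarrow}(j)$, with equality at $j=\ell$.
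\end{proof}

\section{The entropy contraction coefficient of the cycle}\label{sec:entropy}

By Theorem \ref{thm:compare}, we only need to estimate the matrix $B$. For the variance this is a matter of diagonalization. The next theorem shows that the entropy contracts by the same factor.

\begin{theorem}\label{thm:cycle}
Let $\ell\ge3$, $f:\mathbb Z_\ell\to[0,\infty)$ and $g_i:=\frac12(f_i+f_{i+1})$. Then
\begin{align*}
\Ent(g)\le\max\{\tfrac12,c_\ell^2\}\Ent(f).
\end{align*}
In particular, $\Ent(g)\le c_\ell^2\Ent(f)$ for $\ell\ge4$.
\end{theorem}

\begin{proof}
Fix $\eta$ with $\max\{\frac12,c_\ell^2\}<\eta<1$, and let $f$ maximize
\begin{align*}
J(f):=\sum_ig_i\ln g_i-\eta\sum_if_i\ln f_i
\end{align*}
over the compact set $\{f\ge0,\ \bar f=1\}$. It suffices to show that $f$ is constant. Indeed, we then have $J\le0$ on this set, and the theorem follows by homogeneity and by letting $\eta$ decrease.

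First, $f$ is positive. Otherwise there are neighbours $i,i'$ with $f_i=0<f_{i'}$. Move a small mass $t$ from $i'$ to $i$. The term $-\eta f_i\ln f_i$ increases by $\eta t\ln(1/t)$. At most one vanishing entry of $g$ changes, and it becomes $t/2$. All other terms change by $O(t)$. So $J$ increases by at least $(\eta-\frac12)t\ln(1/t)-O(t)$, which is positive for small $t$. This is a contradiction.

The Lagrange condition now reads $g_{i-1}g_i=Cf_i^{2\eta}$ for some $C>0$. Dividing the equation at $i+1$ by the equation at $i$ gives $g_{i+1}/g_{i-1}=(f_{i+1}/f_i)^{2\eta}$. Put
\begin{align*}
\mu:=4\eta-1>1,\qquad p:=\frac{\mu}{2\eta-1}>2,\qquad u_i:=f_i^{1/p}.
\end{align*}
For $(a,b,c,d):=(u_{i-1},u_i,u_{i+1},u_{i+2})$, the equation becomes
\begin{align}\label{eq:EL}
1+(d/c)^p=(c/b)^\mu\left(1+(a/b)^p\right).
\end{align}

Next, we claim that \eqref{eq:EL} implies
\begin{align}\label{eq:four}
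(c-b)(d-a)\ge\mu(c-b)^2 .
\end{align}
Both statements are unchanged when $(a,b,c,d)$ is reversed, so we may assume that $c>b$. Young's inequality gives $py^{p-1}\le1+(p-1)y^p$ for $y>0$. Our choice of $p$ ensures that $\mu(p-1)=\mu+p$, so multiplying by $\mu$ yields
\begin{align*}
py^{p-1}(\mu-y)\le\mu(1+y^p).
\end{align*}
For $t\in[b,c]$, let $y(t):=(a+\mu(t-b))/t>0$. Then $ty'(t)=\mu-y(t)$, and hence
\begin{align*}
\frac{d}{dt}\ln\left(1+y^p\right)=\frac{py^{p-1}(\mu-y)}{t(1+y^p)}\le\frac\mu t .
\end{align*}
Integrating from $b$ to $c$, and using $y(b)=a/b$ and \eqref{eq:EL}, we obtain $1+y(c)^p\le1+(d/c)^p$. This says that $a+\mu(c-b)\le d$, which proves \eqref{eq:four}.

Finally, let $\delta_i:=u_{i+1}-u_i$. Then \eqref{eq:four} reads $\delta_i(\delta_{i-1}+\delta_{i+1})\ge(4\eta-2)\delta_i^2$. We have $\sum_i\delta_i=0$, and on such vectors the largest eigenvalue of the adjacency matrix of the cycle is $2\cos(2\varpi/\ell)=4c_\ell^2-2$. Therefore
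\begin{align*}
(4\eta-2)\sum_i\delta_i^2\le\sum_i\delta_i(\delta_{i-1}+\delta_{i+1})\le(4c_\ell^2-2)\sum_i\delta_i^2 .
\end{align*}
Since $\eta>c_\ell^2$, all the $\delta_i$ vanish and $f$ is constant.
\end{proof}

\begin{remark}[Optimality and the log-Sobolev inequality]\label{rem:lsi}
The choice $f_i=1+t\cos(2\varpi i/\ell)$ with $t\to0$ shows that $c_\ell^2$ is optimal for $\ell\ge4$. For $\ell=3$ the constant $c_3^2=\frac14$ fails at $f=(1,0,0)$. The two-point inequality of \citet{G75} states that $\Ent((a,b))\le(\sqrt a-\sqrt b)^2$. Combined with Theorem \ref{thm:cycle}, it gives for $\ell\ge4$
\begin{align*}
\sin^2(\varpi/\ell)\Ent(f)\le\Ent(f)-\Ent(g)\le\frac12\sum_i\left(\sqrt{f_i}-\sqrt{f_{i+1}}\right)^2,
\end{align*}
which is the sharp log-Sobolev inequality of \citet{FI26}.
\end{remark}

We collect the estimates on $B$ that we need. For $s\ge1$, let
\begin{align*}
\varepsilon_L(s):=\sum_{j=1}^{L-1}|\cos(j\varpi/L)|^s .
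\end{align*}

\begin{proposition}\label{prop:path}
Let $2\le\ell\le L$, $L\ge4$, $s\ge1$ and $x\in[0,\infty)^\ell$. Then
\begin{align*}
\Ent(B^sx)\le c_L^{2s}\Ent(x),\qquad
\norm{B^sx-\bar x}_2\le c_\ell^s\norm{x-\bar x}_2,\qquad
\norm{B^sx-\bar x}_\infty\le\varepsilon_L(s)\,\bar x .
\end{align*}
\end{proposition}

\section{The optimal rate of convergence of $R_n$ towards $R_\infty$}\label{sec:rate}

We can now state the main result.

\begin{theorem}\label{thm:main}
Let $P\in\mathcal S(\pi)$ and $m\ge1$, and let $Q_0,\ldots,Q_{m-1}$ be as in Section \ref{sec:orbits}. Let $L\ge4$ be an integer such that every orbit has at most $L$ elements. For $k\ge1$ and $s:=\max\{k,2k-3L\}$, we have:
\begin{itemize}
\item (KL divergence)
\begin{align}\label{eq:mainKL}
\KL(R_{mk}\|R_\infty)\le c_L^{2s}\,\KL(P\|R_\infty).
\end{align}
\item (Frobenius norm)
\begin{align}\label{eq:mainF}
\norm{R_{mk}-R_\infty}_F\le c_L^{s}\,\norm{P-R_\infty}_F .
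\end{align}
\item (Entrywise relative error) For all $x,y\in\mathcal X$,
\begin{align}\label{eq:mainE}
|R_{mk}(x,y)-R_\infty(x,y)|\le\varepsilon_L(s)\,R_\infty(x,y).
\end{align}
\end{itemize}
In particular, $R_n\to R_\infty$ whether or not $P$ is reversible.
\end{theorem}

\begin{proof}
On an orbit of size one, $r_n=r_\infty$ for all $n$. Let $O$ be an orbit of size $\ell\ge2$. On $O$, the map $r\mapsto\frac12(r+r\circ\tau_i)$ is the product of the matrices $A_e$ over the two-cycles $e$ of $\tau_i$. By Proposition \ref{prop:orbits}, a sweep therefore acts on $O$ as $A_w$ for a fixed word $w$. This word is connected because $O$ is an orbit. Since $s\le\max\{k,2k-3\ell\}$, Theorem \ref{thm:compare} gives
\begin{align*}
r_{mk}|_O\prec B^s(r_0|_O)^\downarrow .
\end{align*}
The entropy, the Euclidean distance to the mean and the uniform distance to the mean are all monotone under $\prec$. Hence the three bounds of Proposition \ref{prop:path} hold with $x=r_0|_O$ and with $r_{mk}|_O$ in place of $B^sx$. The third bound is \eqref{eq:mainE}. The first two give \eqref{eq:mainKL} and \eqref{eq:mainF} by \eqref{eq:decomp} and $c_\ell\le c_L$. Finally, averaging does not increase the Euclidean distance to the mean, so $\norm{R_n-R_\infty}_F$ is non-increasing in $n$ and the whole sequence converges.
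\end{proof}

\subsection{An example with two reflections that attains the rate}

The next result shows that Theorem \ref{thm:main} is optimal even for $m=2$ and reversible $P$. It uses an orbit of pairs that forms a path of quadratic length. Graphs of pairs with quadratic diameter are familiar in automata theory, see \citet{GGGJV17}.

\begin{theorem}[Optimality]\label{thm:sharp}
Let $\mathcal X_1,\mathcal X_2\subseteq\mathcal X$ be disjoint sets, on each of which $\pi$ is constant. Suppose that their sizes $a,b\ge1$ are coprime and that $L:=ab\ge4$. Then there are $Q_0,Q_1$ whose largest orbit on unordered pairs has size $L$, and for which the following hold.
\begin{enumerate}
\item For small $\delta>0$ there are $P_\delta\in\mathcal L(\pi)\setminus\{\Pi\}$ with positive entries and $R_\infty=\Pi$ such that, for all $k\ge1$,
\begin{align*}
\frac{\norm{R_{2k}-\Pi}_F}{\norm{P_\delta-\Pi}_F}=c_L^{2k-1},\qquad
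\lim_{\delta\to0}\frac{\KL(R_{2k}\|\Pi)}{\KL(P_\delta\|\Pi)}=c_L^{2(2k-1)} .
\end{align*}
For fixed $\delta$, we have $\KL(R_{2k}\|\Pi)^{1/k}\to c_L^4$ as $k\to\infty$.
\item There are $P\in\mathcal L(\pi)$ and $x,y\in\mathcal X$ such that $R_{2k}(x,y)=(1+\varepsilon_L(2k))R_\infty(x,y)>0$ for all $k\ge1$.
\end{enumerate}
\end{theorem}

\begin{proof}
Identify $\mathcal X_1$ with $\mathbb Z_a$ and $\mathcal X_2$ with $\mathbb Z_b$. For $i\in\{0,1\}$, let $\psi_i(x):=i-x$ on each of these sets, and let $\psi_i$ fix all other states. Let $O$ be the set of pairs with one point in $\mathcal X_1$ and one in $\mathcal X_2$. The Chinese remainder theorem identifies $O$ with $\mathbb Z_L$ in such a way that $\tau_i(z)=i-z$. Since $\tau_1\tau_0(z)=z+1$, the set $O$ is an orbit. A pair inside $\mathcal X_1$ or inside $\mathcal X_2$ is sent only to its translates, because $\{-x,-y\}=\{x,y\}-(x+y)$. Any remaining pair contains a fixed state. So all other orbits have size at most $\max\{a,b\}$.

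For $\phi:\mathbb Z_L\to\mathbb R$, let $M[\phi]$ be the matrix with zero row sums whose off-diagonal entries are $\phi(\{x,y\})\pi(y)$ if $\{x,y\}\in O$ and zero otherwise. Then $M[\phi]^*=M[\phi]$ and $Q_iM[\phi]Q_i=M[\phi\circ\tau_i]$. For an integer $j$, put $\theta:=j\varpi/L$ and $\phi_i(z):=\cos((2z-i)\theta)$. The addition formula gives
\begin{align}\label{eq:modes}
\phi_i\circ\tau_i=\phi_i,\qquad \tfrac12(\phi_{1-i}+\phi_{1-i}\circ\tau_i)=\cos(\theta)\,\phi_i .
\end{align}

For the first item, take $j=1$ and $M_i:=M[\phi_i]$. The maps $T_i(M):=\frac12(M+Q_iMQ_i)$ are self-adjoint for $\langle\cdot,\cdot\rangle_F$. By \eqref{eq:modes}, $T_iM_i=M_i$ and $T_iM_{1-i}=c_LM_i$. Hence $\langle M_0,M_1\rangle_F=c_L\norm{M_i}_F^2$ for both values of $i$, and so $\norm{M_0}_F=\norm{M_1}_F>0$. For small $\delta$, the matrix $P_\delta:=\Pi+\delta M_0$ lies in $\mathcal L(\pi)$ and has positive entries. Its projections are
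\begin{align*}
R_{2k}=\Pi+\delta c_L^{2k-1}M_1 .
\end{align*}
The claims follow from this formula and the expansion $\KL(\Pi+tM_i\|\Pi)=\frac12t^2\norm{M_i}_F^2+O(t^3)$.

For the second item, take $P:=I+\delta M[\mathbf 1_{\{0\}}]$ with $\delta>0$ small. On $O$ we have $r_\infty=\delta/L$ and $r_0(z)=\frac\delta L\sum_{j=0}^{L-1}\cos(2zj\varpi/L)$. Applying \eqref{eq:modes} to each term gives
\begin{align*}
r_{2k}(0)=\frac\delta L\sum_{j=0}^{L-1}\cos^{2k}(j\varpi/L)=(1+\varepsilon_L(2k))\,r_\infty(0).
\end{align*}
This completes the proof.
\end{proof}

Taking $b=1$ shows that every $L\ge4$ occurs. Thus the best possible exponent $s$ in \eqref{eq:mainKL} and \eqref{eq:mainF} lies between $\max\{k,2k-3L\}$ and $2k-1$. These two values agree at $k=1$, and their ratio tends to one as $k\to\infty$.

\begin{remark}[Other orders of projection]
Any finite sequence of projections that uses every $Q_i$ is one sweep for a longer list with the same orbits. Hence $k$ such sequences, which may all be different, satisfy \eqref{eq:mainKL} and \eqref{eq:mainF} with $s=k$. This is optimal for every $k$: in the example above, the orders $(Q_0,Q_1),(Q_1,Q_0),(Q_0,Q_1),\ldots$ produce $R_{k+1}$ after $k$ sweeps, and the Frobenius ratio is $c_L^k$. Keeping the order fixed therefore doubles the worst-case speed.
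\end{remark}

\subsection{The number of sweeps in terms of the level sets of $\pi$}

Theorem \ref{thm:main} can be used without knowing the orbits. Let $N_1\ge N_2$ be the sizes of the two largest level sets of $\pi$, with $N_2:=0$ if $\pi$ is uniform. Each $\psi_i$ preserves the level sets, so for reversible $P$ we may always take $L$ to be
\begin{align*}
\Lambda:=\max\left\{N_1N_2,\binom{N_1}{2},4\right\}.
\end{align*}
For general $P$ we may take $L=2\Lambda$. The entrywise bound also controls the right spectral gap $\gamma=1-\lambda_2$ of the sampler, however small that gap is.

\begin{corollary}\label{cor:gap}
In the setting of Theorem \ref{thm:main}, let $P\in\mathcal L(\pi)$ and $\epsilon\in(0,1)$. Then
\begin{align*}
\gamma(R_{mk})\ge(1-\epsilon)\gamma(R_\infty)\qquad\text{whenever}\qquad k\ge\frac{L^2}{\varpi^2}\ln\left(1+\frac2\epsilon\right)+\frac{3L}{2}.
\end{align*}
\end{corollary}

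Let $t_F(\pi,\epsilon)$ be the least $k\ge1$ such that $\norm{R_{mk}-R_\infty}_F\le\epsilon\norm{P-R_\infty}_F$ for all $P\in\mathcal L(\pi)$, all $m$ and all $Q_0,\ldots,Q_{m-1}$. Define $t_{KL}(\pi,\epsilon)$ in the same way, with the requirement $\KL(R_{mk}\|R_\infty)\le\epsilon^2\KL(P\|R_\infty)$.

\begin{corollary}[A fourth-power law]\label{cor:sweeps}
Fix $\epsilon\in(0,1)$ and let $t$ be either $t_F$ or $t_{KL}$. Along any sequence of targets with $N_1\to\infty$,
\begin{align*}
\left(\frac14-o(1)\right)\frac{\Lambda^2}{\varpi^2}\ln\frac1\epsilon\ \le\ t(\pi,\epsilon)\ \le\ (1+o(1))\frac{\Lambda^2}{\varpi^2}\ln\frac1\epsilon ,
\end{align*}
so that $t(\pi,\epsilon)$ is of order $N_1^4$. If $N_2\ge N_1/2$ along the sequence, then
\begin{align*}
t(\pi,\epsilon)\sim\frac{(N_1N_2)^2}{\varpi^2}\ln\frac1\epsilon .
\end{align*}
\end{corollary}

The last case includes the Ising model on a line of $d$ sites at any positive inverse temperature, whose level sets have sizes $2\binom{d-1}{j}$. For uniform $\pi$ we obtain the order $|\mathcal X|^4$, but we determine the leading constant only up to a factor of four.

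\begin{remark}[Comparison with the angle bound]\label{rem:angle}
In \citet[Corollary 4.1]{CHW24} one has $1-\alpha^2=\prod_i(1-\alpha_i^2)$. Here $\alpha_i$ is the cosine of the angle between the matrices that commute with $Q_i$ and those that commute with all later $Q_j$. For a particular list of involutions this bound can be smaller than our worst-case bound, but it can also be far larger. Take the example of their Theorem 5.1, in which $\pi$ is uniform on $\llbracket1,N\rrbracket$ and the involutions are $(1\,2),\ldots,(1\,N)$. For $2\le j<N$, let $J:=\{1,j+1,\ldots,N\}$ and $q:=|J|\ge2$. The matrix $\mathrm{diag}(q\mathbf 1_{\{j\}}-\mathbf 1_J)$ commutes with the transpositions after $(1\,j)$ and is orthogonal to the intersection of the two subspaces. The projection associated with $(1\,j)$ keeps a fraction $(q-1)/(2q)\ge\frac14$ of its squared norm. Hence $1-\alpha^2\le(3/4)^{N-2}$. The angle bound then requires exponentially many sweeps, whereas Theorem \ref{thm:main} requires $O(N^4)$.
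\end{remark}

\section{Proofs of results}\label{sec:proof}

\subsection{Proof of Proposition \ref{prop:orbits}}

If $R\in\mathcal S(\pi)$ has density $r$, then $R^*$ has density $(x,y)\mapsto r(y,x)$. Since $\pi\circ\psi_i=\pi$, the matrix $Q_iR^*Q_i\in\mathcal S(\pi)$ has density $r\circ\tau_i$. This gives the recursion for $r_n$, which preserves the mean on each orbit. It also shows that $R\in\mathcal E$ if and only if $r$ is constant on orbits.

The function $\hat r:=|\Gamma|^{-1}\sum_{\sigma\in\Gamma}r_0\circ\sigma$ is therefore the density of some $\hat R\in\mathcal E$, and on each orbit it equals the mean of $r_0$. Since $r_0$ vanishes wherever $\hat r$ does, $\KL(P\|\hat R)$ is finite. For $E\in\mathcal E$ we have
\begin{align*}
\KL(P\|E)=\KL(P\|\hat R)+\KL(\hat R\|E).
\end{align*}
Indeed, both sides are infinite if $E$ vanishes on an orbit where $\hat r>0$. Otherwise the identity holds because $\ln(\hat R(x,y)/E(x,y))$ is constant on each such orbit. Hence $\hat R$ is the unique minimizer. Writing the two distances in terms of densities gives \eqref{eq:decomp}.

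\subsection{Proof of Proposition \ref{prop:voter}}

Let $u=(e_1,\ldots,e_T)$ and $h=h_x$. Start the process from a red set $S_0$. Let $S_t$ be the red set and $n_t$ the number of flips after $t$ steps. Given the past, $\mathbf 1_{S_t}$ has mean $A_{e_t}\mathbf 1_{S_{t-1}}$, so
\begin{align*}
\sum_{v\in S_0}(A_ux)(v)=\mathbb E\sum_{v\in S_T}x(v)\le\mathbb E\,h(|S_T|).
\end{align*}
Put $X_t:=(K^{(s-n_t)_+}h)(|S_t|)$. If step $t$ has no flip, then $X_t=X_{t-1}$. If it has a flip, then $0<|S_{t-1}|<\ell$, and the size changes by $\pm1$ with equal probability. The conditional mean of $X_t$ is then $X_{t-1}$ when $n_{t-1}<s$. When $n_{t-1}\ge s$ it is $(Kh)(|S_{t-1}|)$, which is at most $X_{t-1}$ by concavity. Thus $(X_t)$ is a supermartingale. By assumption, $n_T\ge s$ or $|S_T|\in\{0,\ell\}$, and in both cases $X_T=h(|S_T|)$. So $\mathbb E\,h(|S_T|)\le(K^sh)(|S_0|)$. It remains to maximize over sets $S_0$ of a given size.

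\subsection{Proof of Proposition \ref{prop:rooted}}

Mark the first edge of $w$. Then, reading from left to right, mark each edge that meets an earlier marked edge. Let $w_1$ and $w_2$ be the subwords of marked and unmarked edges. An unmarked edge is disjoint from all earlier marked edges, so the corresponding matrices commute. Hence $A_w=A_{w_2}A_{w_1}$, and
\begin{align}\label{eq:rotate}
A_w^k=A_{w_2}\,A_{w_1w_2}^{\,k-1}\,A_{w_1}\qquad\text{for all }k\ge1 .
\end{align}
Replace $w$ by the concatenation $w_1w_2$ and repeat. In the new word, every edge of $w_1$ is marked, and so is every edge that meets a point covered by $w_1$. By connectedness, the set of points covered by marked edges grows strictly at each repetition until it equals $V$. After one more repetition the word is rooted, and from then on it does not change. So the word $w'$ obtained after $\ell$ repetitions is connected and rooted. Applying \eqref{eq:rotate} $\ell$ times proves the claim.

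\subsection{Proof of Proposition \ref{prop:path}}

If $\ell=2$, then $Bx$ is constant and there is nothing to prove. If $\ell\ge3$, the entries of $Bx$ are the means of neighbouring entries in the cyclic arrangement $x_1,x_3,x_5,\ldots,x_6,x_4,x_2$. Theorem \ref{thm:cycle} gives $\Ent(Bx)\le\max\{\frac12,c_\ell^2\}\Ent(x)\le c_L^2\Ent(x)$. Iterating proves the first bound.

The symmetric matrix $B$ has eigenvectors $v_j(i):=\cos((i-\frac12)\theta_j)$ with eigenvalues $\cos\theta_j$, where $\theta_j:=j\varpi/\ell$ and $j\in\llbracket0,\ell-1\rrbracket$. For $j\ge1$ we have $|\cos\theta_j|\le c_\ell$, which proves the second bound.

For $j\ge1$ we also have $\norm{v_j}_2^2=\ell/2$ and $v_j(i)^2+v_{\ell-j}(i)^2=1$. Pairing $j$ with $\ell-j$, we obtain
\begin{align*}
|\ell B^s(i,i')-1|=\left|\sum_{j=1}^{\ell-1}2\cos^s(\theta_j)v_j(i)v_j(i')\right|
\le\sum_{j=1}^{\ell-1}|\cos\theta_j|^s\left(v_j(i)^2+v_j(i')^2\right)=\varepsilon_\ell(s).
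\end{align*}
The third bound follows because $x\ge0$ and $\varepsilon_\ell(s)=2\sum_{1\le j<\ell/2}\cos^s(j\varpi/\ell)$ is non-decreasing in $\ell$.

\subsection{Proof of Corollary \ref{cor:gap}}

Put $\xi:=\varpi^2s/(2L^2)$. The assumption on $k$ gives $\xi\ge\ln(1+2/\epsilon)$. Since $\cos\theta\le e^{-\theta^2/2}$ on $[0,\varpi/2]$,
\begin{align*}
\varepsilon_L(s)\le2\sum_{j\ge1}e^{-j^2\xi}\le\frac{2}{e^\xi-1}\le\epsilon .
\end{align*}
By \eqref{eq:mainE}, $R_{mk}\ge(1-\epsilon)R_\infty$ entrywise. Both matrices are reversible. For reversible $R$, the gap $\gamma(R)$ is the minimum of $\frac12\sum_{x,y}\pi(x)R(x,y)(f(x)-f(y))^2$ over $f$ of unit variance under $\pi$, and the claim follows.

\subsection{Proof of Corollary \ref{cor:sweeps}}

Theorem \ref{thm:main} with $L=\Lambda$, together with $\cos\theta\le e^{-\theta^2/2}$, gives $t(\pi,\epsilon)\le\varpi^{-2}\Lambda^2\ln(1/\epsilon)+2\Lambda$.

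For any $a,b$ allowed in Theorem \ref{thm:sharp}, that theorem forces $c_{ab}^{2t(\pi,\epsilon)-1}\le\epsilon$. As $ab\to\infty$, this gives $t(\pi,\epsilon)\ge(1-o(1))\varpi^{-2}(ab)^2\ln(1/\epsilon)$.

Suppose that $N_2\ge N_1/2$, so that $\Lambda=N_1N_2$ for large $N_1$. Let $b$ be the largest prime not exceeding $N_2$, and choose $a\in\{N_1-1,N_1\}$ not divisible by $b$. Place $\mathcal X_1$ and $\mathcal X_2$ in the two largest level sets. By the prime number theorem, $ab\sim\Lambda$.

If instead $N_2<N_1/2$, then $\Lambda=\binom{N_1}2$ for large $N_1$. Take $b=\lfloor(N_1-1)/2\rfloor$ and $a=b+1$, and place both sets in the largest level set. Then $ab\sim\Lambda/2$, which completes the proof.

\section{Appendix: list of notation}\label{sec:appendix}

\begin{center}
\begin{tabular}{cl}
\toprule
\textbf{Symbol} & \textbf{Meaning}\\
\midrule
$\pi$, $\varpi$ & Target distribution, circle constant\\
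$R_n$, $R_\infty$, $r_n$ & Alternating projections, their limit, the density of $R_n$\\
$\tau_i$, $L$ & Involution induced on pairs, bound on the orbit sizes\\
$c_L$, $\varepsilon_L(s)$ & $\cos(\varpi/L)$, $\sum_{j=1}^{L-1}|\cos(j\varpi/L)|^s$\\
$A_w$ & Product of pairwise averages along the word $w$\\
$B$, $K$ & Random walk on a path, its action on partial sums\\
$h_x$, $\prec$ & Partial sums of $x^\downarrow$, majorization\\
$N_1,N_2$, $\Lambda$ & Sizes of the two largest level sets, $\max\{N_1N_2,\binom{N_1}{2},4\}$\\
\bottomrule
\end{tabular}
\end{center}

\end{document}
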